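# FIXED AND FREE PARAMETERS IN POLYHEDRAL ANNEXATION

Claude

*Autonomous unpublished manuscript*

Polyhedral annexation generates every valid inequality of a bounded mixed integer program if the multipliers of each half space are left free until the end. We ask how many must be left free when constraints and splits are annexed one at a time. If the integer variables are bounded, two parameters per half space always suffice. One parameter, which amounts to annexation with numerical multipliers, comes arbitrarily close to every valid inequality but can miss a facet. We characterize the inequalities it reaches, and classify the ranges of the variables for which splits on single variables reach all of them. For every family of splits containing these, we also determine the integer normals, supported on the integer variables, for which one parameter never fails. Even with all splits available, one parameter can require exponentially many annexations where two require linearly many. For arbitrary finite systems of linear disjunctions in $\mathbb R^d$, $d$ parameters are sufficient and sometimes necessary.

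## 1. Introduction

Glover's polyhedral annexation [12] combines two polyhedra that have no feasible points in their interiors into a third. A half space $h\ge 0$ of the first is replaced by half spaces $\lambda_w h+\mu_w w\ge 0$ with nonnegative multipliers, one for each half space $w\ge 0$ of the second. In mixed integer programming one annexes, one at a time, the "building blocks" given by the constraints and by the splits $b\le x_i\le b+1$.

The operation appears in [12] in two forms. In Theorem 4.1 of that paper the multipliers are numbers, so all descendants of $h$ inherit the same combination $h$ and can only rescale it. In the proof that every valid inequality is generated, each half space has its own parameter for every building block in its history, and values are assigned at the end. The two forms are treated as interchangeable, but they are not. The parametric form is complete. On the other hand, for the problem

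$$x_1+x_2+x_3+2x_4\le 9/2,\qquad x_1,x_2,x_3\in\{0,1,2\},\quad x_4\in\{0,1\},\tag{1}$$

no finite sequence of numerical annexations of these building blocks yields the facet $x_1+x_2+x_3+2x_4\le 4$.

This raises the question of how many parameters must stay free. In branch and bound terms, a half space with $r$ parameters is a node that keeps $r$ surrogate constraints [11] in place of its branching inequalities. For programs with bounded integer variables we prove the following.

- Two parameters suffice, with splits on single variables (Theorem 6.1).
- One parameter fails for a given inequality exactly when its tight integer points contain a configuration that we call a cordon (Theorem 4.2).
- With splits on single variables, one parameter suffices for all problems with given ranges if and only if at most two integer variables are nonbinary, or there are exactly three integer variables and one of them has at most three values (Theorem 5.1).
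- For each family of splits that includes those on single variables, Theorem 5.2 determines the integer vectors $\pi$ for which one parameter reaches every valid inequality $\pi x\le\pi_0$ in the integer variables, whatever the ranges. For splits on at most $q$ variables, these are the vectors with at most $2q$ nonzero entries.
- With all splits available, one parameter can be exponentially slower than two (Theorem 6.2).

The bound of two does not extend to arbitrary systems of disjunctions in $\mathbb R^d$, for which the exact number is $d$ (Theorem 6.3).

The closest earlier work concerns the finite convergence of cuts. Splits on single variables reach the convex hull for mixed 0–1 programs [2], but for general integer variables they may reach it only in the limit [16]. The cutting plane tree of Chen, Küçükyavuz and Sen [5] restores finiteness by keeping all the bounds of each node. With arbitrary splits, pure integer polyhedra have polynomial rank [4], whereas a mixed integer inequality can have infinite rank [6]. Dey and Louveaux [9] and Basu, Cornuéjols and Margot [3] characterized intersection cuts of finite split rank. Del Pia [7] treated general inequalities and any family of lattice-free polyhedra containing all splits.

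These rank criteria do not decide our question. We allow restricted families of splits, and annexation turns out to match split cuts together with a second operation that discards tight points. With two bounded integer variables, for example, one parameter and splits on single variables reach every valid inequality, including the one of infinite split rank in [6].

Our results have limits. Only building blocks are annexed, never previously derived polyhedra. The positive results are finiteness theorems and do not give efficient algorithms. Theorem 5.2 does not cover inequalities that involve continuous variables.

## 2. Formulation

Write $z=(x,y)\in\mathbb R^d$, where $x\in\mathbb R^n$, $n\ge1$, collects the integer variables. All functions of $z$ are affine unless otherwise indicated. The relaxation and the feasible set are

$$X=\{z: s_i(z)\ge 0,\ i\in M\},\qquad F=\{z\in X: x\in\mathbb Z^n\}.\tag{2}$$

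The finitely many constraints include $0\le x_i\le k_i$, where the *range* $k_i$ is a positive integer. We fix an inequality $v\le 0$ that is valid for $F$.

The available splits are specified by a set $U\subseteq\mathbb Z^n\setminus\{0\}$ that contains the unit vectors $e_i$ and satisfies $U=-U$. A *form* is a function $u=ax-b$ with $a\in U$ and $b\in\mathbb Z$. The *building blocks* are the constraints $\{-s_i\}$ and the splits $\{u,1-u\}$, where $u$ is a form. Every feasible point satisfies $w\le0$ for some member $w$ of each block. When $U=\{\pm e_1,\dots,\pm e_n\}$ we speak of *variable splits*.

A *term* with $r$ parameters is a tuple of functions $(h_1,\dots,h_r)$. It represents the half space $\sum_j\lambda_jh_j\ge0$ with $\lambda\ge0$ unspecified, or equivalently the node $h_1\le0,\dots,h_r\le0$. We maintain a list of terms, starting from the single term $(0,\dots,0)$.

*Annexing* a block $Q$ at a term replaces that term by one new term for each $w\in Q$. Each entry of the new term is a chosen nonnegative combination of $h_1,\dots,h_r,w$. Equal terms may be listed once. Every feasible point lies in some node of the list at all times.

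A term is *finished* if some nonnegative combination of its entries is a positive constant or equals $v+c$ for a constant $c\ge0$. (In (2), $c$ can be removed by annexing the two bounds on $x_1$.) We say that $v\le0$ is *obtainable with $r$ parameters* if finitely many annexations make all terms finished. The case $r=1$ is the numerical form of annexation.

Three sets in the space of the integer variables will be used throughout:

$$C=\{x:\ (x,y)\in X,\ v(x,y)\ge0\text{ for some }y\},$$
$$K=\{x:\ (x,y)\in X,\ v(x,y)>0\text{ for some }y\},\qquad Z=C\cap\mathbb Z^n .$$

Since $v\le0$ is valid, $K$ contains no integer point, and $Z$ is the finite set of tight integer points. A segment from a point of $K$ to a point of $C$ lies in $K$, except possibly for its second endpoint. Hence, for convex $R\subseteq C$,

$$K\cap\operatorname{aff}R\ne\emptyset\quad\Longrightarrow\quad\operatorname{relint}R\subseteq K.\tag{3}$$

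## 3. Inequalities from split cuts

We first relate annexation to a cutting procedure. The link is linear programming duality. For a polyhedron $D$, put $D^+=\{z\in D: v(z)>0\}$.

**Lemma 3.1.** *If no point of $D^+$ satisfies $h_1\le0,\dots,h_r\le0$, then some nonnegative combination of the $h_j$ is positive on $D^+$. If $D=X$, the term $(h_1,\dots,h_r)$ can be finished by annexing constraints.*

**Proof.** Write $D=\{z:g_i(z)\ge0\text{ for all }i\}$. Farkas' lemma gives nonnegative multipliers with
$$\textstyle\sum_j\lambda_jh_j=f+\sum_i\nu_ig_i .$$
Here $f=1$ if the inequalities $h_j\le0$ have no solution in $D$, and otherwise $f=v+c$ with $c\ge0$. This proves the first assertion. If $D=X$, annexing the constraints with multipliers $\nu_i$ turns the left side into $f$. ∎

Thus reading a convexity cut off the final polyhedron, as is done in [12], gives nothing beyond our definition.

The *cut-and-fix procedure* starts from $D=\{z\in X:v\ge0\}$ and uses two kinds of step, each specified by a form $u$.

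- A *cut step* replaces $D$ by the convex hull of $D\cap\{u\le0\}$ and $D\cap\{u\ge1\}$.
- A *fixing step* is permitted when $v\le0$ on $D\cap\{u\le0\}$. It replaces $D$ by $D\cap\{u\ge1\}$.

The procedure *succeeds* when $D^+=\emptyset$. Since $x$ is bounded, the nonempty pieces in a cut step have the same recession cone, so $D$ remains a polyhedron.

Proving an inequality by examining the points that violate it is the idea behind [10] and [14]. Reading a cutting plane proof backwards, as we do next, is familiar in proof complexity [8].

**Theorem 3.2.** *If the cut-and-fix procedure succeeds in $T$ steps, then $v\le0$ is obtainable with one parameter, using the same splits and at most $2^T-1$ annexations of splits.*

**Proof.** Let $D_0,\dots,D_T$ be the successive polyhedra. We show by induction on $t$ that a term $h$ which is positive on $D_t^+$ can be replaced by finished terms, using at most $2^t-1$ annexations of splits. For $t=0$ this is Lemma 3.1.

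Let $h$ be positive on $D_{t+1}^+$, and let $u$ be the form used in step $t+1$. For either kind of step, every point of $D_t^+$ with $u\le0$ or $u\ge1$ lies in $D_{t+1}^+$. Hence, for each $w\in\{u,1-u\}$, no point of $D_t^+$ satisfies both $h\le0$ and $w\le0$. By Lemma 3.1, some nonnegative combination of $h$ and $w$ is positive on $D_t^+$. Annex the split with these two combinations and apply the induction hypothesis to each.

Finally, the initial term $0$ is positive on the empty set $D_T^+$. ∎

Cut steps respect faces, as in the classical arguments of [2] and [17]. If $G$ is a face of $D$ and $D'$ results from a cut step, then $G\cap D'$ is a face of $D'$ and is the result of applying the same step to $G$. Indeed, a proper convex combination of points of $D$ lies in $G$ only if those points do. We continue to call this face $G$.

Let $Z(G)$ be the set of integer vectors $x$ that occur in points of $G$. Cut steps do not change it.

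**Lemma 3.3.** *Let $G$ be a face of $D$.*

(a) *If $Z(G)=\emptyset$, then $G$ can be emptied by cut steps on variable splits. Their number is bounded in terms of the ranges.*

(b) *If a form $u$ is nonnegative on $Z(G)$, then finitely many cut steps make $u\ge0$ on $G$.*

**Proof.** Suppose that a form $u$ satisfies $u\ge b$ on $G$, with $b$ an integer, and that the face $G\cap\{u=b\}$ has been emptied. Then the cut step for $u-b$ makes $u\ge b+1$ on $G$.

For (a), use descending induction on $j$ for faces on which $x_1,\dots,x_j$ are fixed at integer values. If $j=n$, the face is already empty. If $j<n$, apply the observation to $u=x_{j+1}$ and $b=0,1,\dots,k_{j+1}$, emptying each smaller face by induction. The case $j=0$ is (a).

For (b), start from an integer lower bound on $u$ and raise it to $0$, emptying each intervening face by (a). ∎

## 4. Fundamental results

Let $A$ be a nonempty subset of $Z$. The *width* of $a\in U$ on $A$ is $\max_A ax-\min_A ax$. Let $L(A)$ be the affine subspace through $A$ obtained by fixing the value of $ax$ for every $a\in U$ of width $0$.

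We call $A$ *rigid* if no $a\in U$ has width exactly $1$ on it. We call $A$ an *obstacle* if it is rigid and $L(A)$ meets $K$. This notion is modelled on the 2-hyperplane property of [3].

For a nonempty $Y\subseteq Z$ and $a\in U$, the *layer* $Y^a$ is the set of maximizers of $ax$ over $Y$. We call $Y$ a *cordon* if every layer $Y^a$, $a\in U$, contains an obstacle.

The first result is stated for a particular sequence of annexations, so that it will also give a lower bound on length.

**Theorem 4.1.** *Let $Y\subseteq Z$ contain an obstacle, and consider a sequence of annexations with one parameter. Assume that whenever $u$ is a member of an annexed split and $\min_Y u=0$, the set $\{p\in Y:u(p)=0\}$ contains an obstacle. Then the sequence leaves an unfinished term.*

**Proof.** For each $p\in Y$ fix a point $\hat p\in X$ with $x$-part $p$ and $v(\hat p)=0$. Call a function $h$ *persistent* if one of the following holds.

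(a) $h(\hat p)<0$ for some $p\in Y$.

(b) For some obstacle $A\subseteq Y$, we have $h(\hat p)\le0$ for all $p\in A$, and $h(z)\le0$ for some $z\in X^+$ whose $x$-part lies in $L(A)$.

The initial term $0$ satisfies (b), so all nonnegative multiples of a persistent function are persistent. A finished term is nonnegative at every $\hat p$ and positive on $X^+$, so it is not persistent. It therefore suffices to show that annexing at a persistent term $h$ produces a persistent term.

Annexing a constraint gives $\lambda h-\mu s_i$. This is at most $\lambda h$ on $X$ and hence is persistent.

Suppose that a split $\{u,1-u\}$ is annexed. Its two members play symmetric roles, and we write $h'=\lambda h+\mu u$ for the new term belonging to $u$. Note that $u$ is itself persistent if $u(p)\le0$ for some $p\in Y$. Indeed, either $\min_Yu<0$, which gives (a), or $\min_Yu=0$, in which case $u$ vanishes on an obstacle $A\subseteq Y$ and hence on $L(A)$, which gives (b).

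Suppose first that $h$ satisfies (a) at $p$. By symmetry assume $u(p)\le0$. If $\lambda>0$, then $h'$ satisfies (a). If $\lambda=0$, then $h'$ is a multiple of the persistent function $u$.

Suppose next that $h$ satisfies (b) with $A$ and $z$. If $u$ is constant on $A$, assume by symmetry that its value is at most $0$. It has the same value on $L(A)$, so $h'$ satisfies (b) with the same $A$ and $z$. Otherwise $u$ has width at least $2$ on the rigid set $A$, and by symmetry $u(p)<0$ for some $p\in A$. If $\mu>0$, then $h'$ satisfies (a). If $\mu=0$, then $h'$ is a multiple of $h$. ∎

**Theorem 4.2.** *For a valid inequality $v\le0$ of (2), the following are equivalent.*

(i) *It is obtainable with one parameter.*

(ii) *The cut-and-fix procedure can be made to succeed.*

(iii) *The set $Z$ contains no cordon.*

**Proof.** Theorem 3.2 shows that (ii) implies (i). A cordon satisfies the hypothesis of Theorem 4.1 for every sequence, so (i) implies (iii).

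To show that (iii) implies (ii), we first prove the following claim: if $G$ is a face of $D$ and $Z(G)$ contains no obstacle, then finitely many cut steps make $v\le0$ on $G$. We use induction on the size of $A=Z(G)$. If $A$ is empty, apply Lemma 3.3(a).

If $A$ is rigid, then $L(A)$ misses $K$, since $A$ is not an obstacle. The subspace $L(A)$ is defined by finitely many equations $u=0$ with $u$ a form. Apply Lemma 3.3(b) to $u$ and $-u$ for each of them. The $x$-parts of $G$ then lie in $L(A)$, and so $v\le0$ on $G$.

If $A$ is not rigid, some form $u$ takes exactly the values $0$ and $1$ on $A$. By Lemma 3.3(b) we can make $0\le u\le1$ on $G$. The faces $G\cap\{u=0\}$ and $G\cap\{u=1\}$ have smaller sets of integer points, so by induction we can make $v\le0$ on both. The cut step for $u$ then replaces $G$ by their convex hull. This proves the claim.

Now suppose that $Y=Z(D)$ is nonempty. It is not a cordon, so some layer $Y^a$ contains no obstacle. Put $u=\max_{p\in Y}ap-ax$. Use Lemma 3.3(b) to make $u\ge0$ on $D$, and then the claim to make $v\le0$ on the face $D\cap\{u=0\}$. The fixing step for $u$ is now permitted, and it removes $Y^a$ from $Z(D)$. After finitely many repetitions $Z(D)$ is empty, and Lemma 3.3(a) empties $D$. ∎

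To illustrate, consider (1) with variable splits and $v=x_1+x_2+x_3+2x_4-4$. Let $Y$ consist of the six tight points

$$(2,0,0,1),\ (0,2,0,1),\ (0,0,2,1),\ (0,2,2,0),\ (2,0,2,0),\ (2,2,0,0).$$

The set $A=\{(0,2,0,1),(0,0,2,1)\}$ is rigid, and $L(A)=\{x_1=0,\ x_4=1\}$ contains the point $(0,2,\frac12,1)$ of $K$. So $A$ is an obstacle, and it lies in the layers for $-e_1$ and $e_4$. Likewise $\{(2,2,0,0),(2,0,2,0)\}$ is an obstacle in the layers for $e_1$ and $-e_4$, as the point $(2,2,\frac12,0)$ shows. By symmetry in $x_1,x_2,x_3$, the set $Y$ is a cordon. The facet is therefore not obtainable with one parameter.

The failure is one of exact attainment, and a single well chosen integer combination removes it.

**Corollary 4.3.** *For every $\varepsilon>0$, the inequality $v\le\varepsilon$ is obtainable with one parameter and variable splits. The number of annexations of splits is bounded in terms of the ranges, independently of $\varepsilon$.*

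**Proof.** For $v-\varepsilon$ the set $Z$ is empty. Apply Lemma 3.3(a) and Theorem 3.2. ∎

**Corollary 4.4.** *If $U$ contains $(1,b,\dots,b^{n-1})$ for some integer $b>\max_ik_i$, then every valid inequality is obtainable with one parameter.*

**Proof.** Every layer for this vector is a single point $p$. It is not an obstacle, because $L(\{p\})=\{p\}$ misses $K$. ∎

## 5. Determining when one parameter suffices

We now ask when cordons are impossible. We first fix the ranges and use variable splits. We then fix a family of splits and let the ranges vary.

### 5.1. Ranges of the variables

**Theorem 5.1.** *Fix $k_1,\dots,k_n$ and use variable splits. Every valid inequality of every problem (2) with these ranges is obtainable with one parameter if and only if at most two of the $k_i$ exceed $1$, or $n=3$ and $\min_ik_i\le2$.*

**Proof.** *Necessity.* If the condition fails, then after reordering, the ranges dominate either $(2,2,2,1)$ or $(3,3,3)$. A cordon survives an increase of the ranges, since the old bounds can be kept as constraints. It also survives the addition of variables constrained to be $0$. So it suffices to treat these two cases, and (1) treats the first.

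For the second, let $x\in[0,3]^3$, add a continuous variable $y$ with
$$0\le y\le x_1+x_2+x_3-4,\qquad y\le5-x_1-x_2-x_3,$$
and take $v=y$. Then $K$ is the part of the cube with $4<x_1+x_2+x_3<5$. The sets $\{(0,1,3),(0,3,1)\}$ and $\{(3,0,2),(3,2,0)\}$ are obstacles, because $K$ meets the planes $x_1=0$ and $x_1=3$. By symmetry, $Z$ is a cordon.

*Sufficiency.* Every obstacle $A$ has at least two nonconstant coordinates. If it had none, $L(A)$ would be an integer point. If it had one, $L(A)$ would be a line parallel to an axis, containing two points of $A$ at distance at least $2$. By (3), $K$ would then contain the integer points between them.

Suppose that $Y$ is a cordon. The nonconstant coordinates of an obstacle have width at least $2$, so some $k_i$ exceeds $1$. The obstacle in $Y^{e_i}$ then shows that two further ranges exceed $1$. It remains to exclude the case $n=3$, $k_1=2$.

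In that case translate $x_2,x_3$ so that the bounding rectangle of $Y$ in these coordinates is $[0,b_2]\times[0,b_3]$. An obstacle $A$ in the layer $x_2=0$ has width at least $2$ in both $x_1$ and $x_3$. So it has points with $x_1=0$ and with $x_1=2$, and $b_3\ge2$. Similarly $b_2\ge2$.

The section of $\operatorname{conv}A$ at $x_1=1$ is an interval. It contains a point with $x_3\ge1$: take $p\in A$ with $p_3\ge2$ and, unless $p_1=1$, average it with a point of $A$ that has $x_1=2-p_1$. In the same way it contains a point with $x_3\le b_3-1$. Hence it contains a point with $1\le x_3\le b_3-1$.

Repeat this argument on all four sides of the rectangle. We find that the section of $C$ at $x_1=1$ contains a quadrilateral $R$ with vertices
$$(0,\beta),\quad(\alpha,0),\quad(b_2,\beta'),\quad(\alpha',b_3),$$
where $1\le\alpha,\alpha'\le b_2-1$ and $1\le\beta,\beta'\le b_3-1$. Its area is
$$\tfrac12\bigl(b_2b_3-(\alpha'-\alpha)(\beta'-\beta)\bigr)\ge b_2+b_3-2 .$$

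We claim that $R$ has an integer point in its interior. Call an integer point *inner* if it is interior to the rectangle. An inner point that is not interior to $R$ lies in one of the four closed corner triangles.

Consider the triangle at the origin, with legs $\alpha\ge\beta\ge1$, say. Each inner point $(i,j)$ in it determines a square $[i-1,i]\times[j-1,j]$ contained in it, and these squares have disjoint interiors. They avoid the tip of the triangle where the first coordinate exceeds $\alpha-\alpha/\beta$. That tip has area $\alpha/(2\beta)\ge\frac12$. So the number of inner points in each corner triangle is at most its area minus $\frac12$. The four triangles together contain at most
$$b_2b_3-(b_2+b_3-2)-2=(b_2-1)(b_3-1)-1$$
inner points, which proves the claim.

Finally, $K$ is nonempty and $C$ has points with $x_1=0$ and with $x_1=2$, so $K$ meets the plane $x_1=1$. By (3), $K$ contains the interior of $R$ and hence an integer point. This is a contradiction. ∎

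### 5.2. Families of splits

Call a linear subspace $V\subseteq\mathbb R^n$ *filled* if $U\cap V$ is not covered by finitely many proper subspaces of $V$. For example, the line through a member of $U$ is filled. A filled subspace is spanned by its members of $U$, so it is rational. By induction on the dimension of $V$, every set $U\cap V$ is covered by finitely many filled subspaces. In particular, so is $U$.

**Theorem 5.2.** *Let $\pi\in\mathbb Z^n\setminus\{0\}$. The following are equivalent.*

(i) *For every problem (2), whatever its ranges, every valid inequality $\pi x\le\pi_0$ is obtainable with one parameter.*

(ii) *There are a filled subspace $V$ and a vector $a\in U$ with $\pi\in V+\mathbb Ra$.*

*If (ii) fails, then (i) fails for a pure integer problem with one constraint besides the bounds.*

**Proof.** Assume (ii), and let $Y\subseteq Z$ be nonempty. By validity, $\pi x=\pi_0$ on $Y$. Since $V$ is filled, some $c\in U\cap V$ satisfies $c(p-p')\ne0$ for all $p,p'\in Y$ with $p-p'\notin V^\perp$. Every vector of $V$ is then constant on the layer $Y^c$.

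Either $\pi\in V$, or $a\in V+\mathbb R\pi$ and so $a$ is also constant on $Y^c$. In both cases $\pi$ is a linear combination of members of $U$ that are constant on $Y^c$. Hence $\pi x=\pi_0$ on $L(A)$ for every nonempty $A\subseteq Y^c$, and $L(A)$ misses $K$. So $Y$ is not a cordon, and Theorem 4.2 gives (i).

Now assume that (ii) fails, and cover $U$ by filled subspaces $V_1,\dots,V_N$. For each $j$,
$$\pi\notin V_j,\qquad U\cap(V_j+\mathbb R\pi)\subseteq V_j.\tag{4}$$
Choose a finite set $E_j$ of integer vectors spanning $(V_j+\mathbb R\pi)^\perp$, and put $A_j=\{0\}\cup2E_j$. Let
$$Y=t+A_1+\dots+A_N,$$
where $t\in\mathbb Z^n$ and the integer $k$ are chosen so that $Y$ lies in the interior of $[0,k]^n$. Take $\pi_0=\pi t$ and
$$X=\{x\in[0,k]^n:\pi x\le\pi_0+\tfrac12\}.$$
Then $\pi x\le\pi_0$ is valid and $Y\subseteq Z$.

Let $a\in U$, say $a\in V_j$. A layer of a Minkowski sum is the sum of the layers, and $a$ is constant on $A_j$. So $Y^a$ contains a translate $A$ of $A_j$. The points of $A$ are congruent modulo $2$, so $A$ is rigid.

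By (4), all members of $U$ that are constant on $A$ lie in $V_j$. Hence $L(A)\supseteq p+V_j^\perp$ for $p\in A$. Since $\pi\notin V_j$, some $e\in V_j^\perp$ has $\pi e>0$. Then $p+\varepsilon e\in K$ for small $\varepsilon>0$. Thus $A$ is an obstacle and $Y$ is a cordon. ∎

**Corollary 5.3.** *If $U$ is finite, property (i) holds exactly for the linear combinations of two members of $U$. In particular, for $n\ge3$ no finite $U$ makes one parameter sufficient for all bounded pure integer problems.*

**Proof.** The filled subspaces are the lines through members of $U$. For $n\ge3$, finitely many planes do not cover $\mathbb Z^n$. ∎

**Corollary 5.4.** *Let $U$ consist of the nonzero integer vectors with at most $q$ nonzero entries, where $1\le q\le n$. Then (i) holds exactly when $\pi$ has at most $2q$ nonzero entries. In particular, one parameter obtains all rational valid inequalities of all bounded pure integer problems if and only if $2q\ge n$.*

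**Proof.** The coordinate subspaces of dimension $q$ are filled. They cover $U$, so every filled subspace lies in one of them. ∎

## 6. Applications in branch and bound

We now give each node more than one surrogate constraint. Here it is natural to use the general setting of [12]. A *disjunctive system* consists of a polyhedron $X\subseteq\mathbb R^d$ and finite nonempty sets of functions $Q_1,\dots,Q_N$. A point of $X$ is feasible if, for each $t$, it satisfies $w\le0$ for some $w\in Q_t$. The building blocks are the constraints of $X$ and the sets $Q_t$. The *sides* of $Q_t$ are the sets $X\cap\{w\le0\}$, $w\in Q_t$. Terms are defined as before, and Lemma 3.1 still applies.

In the next proof one entry of a term records progress, while the other collects multipliers for the final inequality. Recording progress by a single aggregated half space and a nearest point goes back to Haugazeau [13].

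**Theorem 6.1.** *Assume that the functions in the $Q_t$ depend only on a subvector $x$ that is bounded on $X$, and that the sides of each $Q_t$ are pairwise disjoint. Then every valid inequality is obtainable with two parameters. In particular, this holds for (2) with variable splits.*

**Proof.** The projection $\bar X$ of $X$ onto $x$ is a polytope. The projected sides of each block are compact and pairwise disjoint. Choose $\delta>0$ so that any two projected sides of one block are at distance at least $2\delta$. For a function $g$ of $x$, put
$$\phi(g)=\min\{\|x\|^2:x\in\bar X,\ g(x)\le0\}.$$
If $\phi(g)=\infty$, the term $(g,0)$ can be finished by Lemma 3.1. Otherwise we show how to replace it by finished terms and by terms $(g',0)$ with $\phi(g')\ge\phi(g)+\delta^2$. The finite values of $\phi$ are bounded, so starting from $g=0$ this proves the theorem.

Let $x^*$ attain $\phi(g)$. For each $t$ choose $w_t\in Q_t$ so that all other projected sides of $Q_t$ are at distance at least $\delta$ from $x^*$. The points of $X$ that satisfy $w_1\le0,\dots,w_N\le0$ are feasible. By Lemma 3.1, some combination $\sum_t\mu_tw_t$ with $\mu\ge0$ is therefore positive on $X^+$.

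Annex $Q_1,\dots,Q_N$ in turn, each at the term created for the preceding $w_t$. In the term for $w_t$, keep $g$ as the first entry and add $\mu_tw_t$ to the second. The last of these terms can be finished by Lemma 3.1.

Consider the term for any other $w\in Q_t$. Since $x^*$ is the point of least norm in $\bar X\cap\{g\le0\}$, every $x\in\bar X$ with $g(x)\le0$ and $w(x)\le0$ satisfies
$$\|x\|^2\ge\|x^*\|^2+\|x-x^*\|^2\ge\phi(g)+\delta^2 .$$
If such points exist, let $\lambda,\mu\ge0$ be Lagrange multipliers of $g\le0$ and $w\le0$ in the minimization of $\|x\|^2$ over them. The surrogate $g'=\lambda g+\mu w$ preserves the minimum, so $\phi(g')\ge\phi(g)+\delta^2$. If no such points exist, Farkas' lemma gives a nonnegative combination $g'$ with $\phi(g')=\infty$. In either case take $(g',0)$ as the new term.

For (2), use the splits $\{x_i-b,\ b+1-x_i\}$ with $0\le b<k_i$. ∎

The second parameter also matters when one would suffice in principle. Take $m$ copies of the example of Cook, Kannan and Schrijver [6], with integer variables $x_{j1},x_{j2}\in[0,2]$ and constraints

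$$0\le y_j\le x_{j1},\qquad y_j\le x_{j2},\qquad y_j\le2-x_{j1}-x_{j2},\qquad j=1,\dots,m.\tag{5}$$

Let $v=y_1+\dots+y_m$. With all splits available, Corollary 4.4 shows that $v\le0$ is obtainable with one parameter.

**Theorem 6.2.** *For (5), the inequality $v\le0$ is obtainable with two parameters by $5m$ annexations of constraints and variable splits. With one parameter and arbitrary splits, at least $\frac12\bigl((3/2)^m-1\bigr)$ different splits must be annexed.*

**Proof.** Put $g_j=y_1+\dots+y_j$ and $g_0=0$. At the term $(g_{j-1},0)$, annex $\{x_{j1},1-x_{j1}\}$ to get the terms $(g_{j-1}+x_{j1},0)$ and $(g_{j-1},1-x_{j1})$. At the second of these, annex $\{x_{j2},1-x_{j2}\}$ to get
$$(g_{j-1}+x_{j2},0)\quad\text{and}\quad(g_{j-1}+2-x_{j1}-x_{j2},0).$$
One constraint of (5) turns each of the three terms into $(g_j,0)$, which is listed once. This proves the first assertion.

For the second, let $T=\{(0,0),(2,0),(0,2)\}^m\subseteq Z$. Every nonempty subset of $T$ is rigid, by parity. A subset with more than $2^m$ points contains all three corners of the triangle in some copy $j$. Its barycenter therefore lies in $K$, so the subset is an obstacle.

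Suppose that a sequence annexes $N$ different splits, and start with $Y=T$. As long as some member $u$ of one of these splits has $\min_Yu=0$ and vanishes at no more than $2^m$ points of $Y$, delete those points from $Y$. Each of the $2N$ members causes at most one deletion, so at the end $|Y|\ge3^m-2N\cdot2^m$. If this number exceeds $2^m$, then $Y$ satisfies the hypothesis of Theorem 4.1, and the sequence fails. Hence $2N+1\ge(3/2)^m$. ∎

By Theorem 3.2, the same lower bound holds for the number of steps of the cut-and-fix procedure.

Without the hypotheses of Theorem 6.1, no constant number of parameters is enough. The upper bound below is the usual basis exchange argument (see [15]). The lower bound is a linear analogue of the game for resolution width [1].

**Theorem 6.3.** *Every valid inequality of a disjunctive system in $\mathbb R^d$ is obtainable with $d$ parameters. For each $d\ge2$ there is a system, with $X=\mathbb R^d$ and no feasible point, for which $1\le0$ is not obtainable with $d-1$ parameters.*

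**Proof.** For each $B\subseteq Q_1\cup\dots\cup Q_N$, choose a point of $X^+$ that satisfies $w\le0$ for all $w\in B$, if there is one. Let $W\subseteq X^+$ be the convex hull of the chosen points, and put
$$\phi(B)=\min\{\|z\|^2:z\in W,\ w(z)\le0\text{ for all }w\in B\}.$$
If $\phi(B)=\infty$, no point of $X^+$ satisfies these inequalities, so Lemma 3.1 applies.

Consider a term whose entries are the members of such a set $B$, padded with zeros, where $|B|\le d$ and $\phi(B)<\infty$. The unique minimizer lies in $X^+$ and so is infeasible. Thus all members of some $Q_t$ are positive there. Annex this block. For each $w\in Q_t$ we have $\phi(B\cup\{w\})>\phi(B)$.

If the new value is infinite, combine $B\cup\{w\}$ into one entry that is positive on $X^+$, and finish the term by Lemma 3.1. If it is finite, Carathéodory's theorem gives Lagrange multipliers with at most $d$ nonzero components. Hence some subset of $B\cup\{w\}$ of size at most $d$ has the same value, and we take it as the new term. Since $\phi$ has finitely many values, the process starting from $B=\emptyset$ terminates.

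For the lower bound, take the blocks
$$Q_\sigma=\{1-\sigma_iz_i: i=1,\dots,d\},\qquad\sigma\in\{-1,1\}^d .$$
No point $z$ is feasible, as is seen by choosing $\sigma$ with $\sigma_iz_i\le0$ for all $i$.

We show that the list always contains a term with the following property: there is a direction $c$, with at most $d-1$ nonzero coordinates, along which every entry that is not identically zero strictly decreases. No nonnegative combination of the entries of such a term is a positive constant, so the term is unfinished. The initial term has the property.

Suppose that $Q_\sigma$ is annexed at such a term. Choose $i$ with $c_i=0$ and put $c'=c+\varepsilon\sigma_ie_i$. For small $\varepsilon>0$, the nonzero entries and the function $1-\sigma_iz_i$ all strictly decrease along $c'$. Hence so do the nonzero entries of the new term for $1-\sigma_iz_i$.

The slopes of the $d-1$ new entries along $c'$ form the vector $Hc'$, where $H$ is the $(d-1)\times d$ matrix of their gradients. This vector is a linear combination of at most $d-1$ columns of $H$. So a direction with at most $d-1$ nonzero coordinates gives the same slopes, and the property is preserved. ∎
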